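\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{deflem}[theo]{Definition \& Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exem}[theo]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Completeness of perturbed affine arithmetic, up to a polynomial
factor, for linear loops with independent relative errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the soundness of perturbed affine arithmetic. It
concerns loops made of linear assignments and of relative perturbations,
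chosen independently at each execution of each instruction. This covers
floating-point linear filters, in any realization, in the standard model
of rounding. Suppose that such a loop has rational constants and bit
length $S$, is stable in real arithmetic, and stays bounded under
perturbations of size $u$. Then, for perturbations of size $u/S^{O(1)}$,
fixpoint iteration with enough cyclic unfolding converges to finite
ranges. As the unfolding grows, the error bound that it computes is in
the limit at most the \emph{true} worst-case error for size $u$. Hence,
on these loops, no analysis that is sound for the standard model can
save more than $O(\log S)$ bits of precision over affine forms. A loss
of this order does occur. The results are asymptotic: the absolute
constants are large.
\end{abstract}

\noindent\textbf{Keywords} Abstract interpretation, numerical programs,
rounding errors, completeness

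\section{Introduction}

When a static analyzer fails to bound a numerical loop, its user needs
to know whether the program or the abstraction is at fault. Goubault and
Putot \cite{GP08} settled this for linear recursive filters computed in
\emph{real} arithmetic: their domain of perturbed affine forms finds a
finite invariant whenever the filter is stable. They present this as a
first step. Their motivation is the accuracy of finite precision
implementations, and they leave open statements of the same kind for
non-linear schemes. They also ask what could be gained from Taylor
models, or from norms other than $\ell_1$.

Finite precision changes the problem. In real arithmetic, affine forms
interpret the body of a filter exactly. A rounding error, however, is a
product $\delta y$ of the current value $y$ by an unknown
$\delta\in[-u,u]$. Affine arithmetic replaces it with a fresh noise
symbol whose coefficient is $u$ times the \emph{largest} value of $|y|$.
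The abstraction thus lets every operation commit its largest error at
every iteration. In an actual execution the error vanishes whenever $y$
does, and different variables may be large at unrelated times. These
over-approximations are then fed back into the loop. They accumulate
over the memory of the filter, which can be exponentially long in the
size of the program.

We show that their total effect is only polynomial.

\paragraph{Contributions}
We consider loops with $n$ state variables, whose body consists of
linear assignments, at most $k$ inputs, and $k$ perturbations
$y\mapsto\delta y$. Each $\delta\in[-u,u]$ is chosen freely at each
execution; we call $u$ the radius. Suppose that the unperturbed loop has
spectral radius $\rho<1$. For a factor
\[
\Lambda=O\Bigl(k\,n^6\log^3\frac{2n}{1-\rho}\Bigr),
\]
we prove the following (Theorem \ref{main}).
\begin{itemize}
\item If the loop is bounded at radius $u$, then the iteration scheme of
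\cite{GP08}, with enough unfolding, converges at every radius below
$u/\Lambda$.
\item The true worst-case error $\Err$ and the limit error bound
$\Err^\sharp$ of affine arithmetic satisfy, for every $u$,
\[
\Err(u)\ \le\ \Err^\sharp(u)\ \le\ \Err(2\Lambda^2u).
\]
\end{itemize}
For rational programs of bit length $S$, in the standard model of
floating-point arithmetic, the loss is therefore $O(\log S)$ bits
(Corollary \ref{bits}). This order cannot be improved (Proposition
\ref{lower}). The comparison is with the concrete semantics, so it also
limits what polyhedra, ellipsoids, $\ell_p$ forms or Taylor models can
gain on these loops. For loops that need not be stable, we bound the
analysis of $T$ iterations by an average of true errors over runs of
mean length $T$ (Theorem \ref{finite}).

The main step is an inequality on products of rank one perturbations of
a contraction, valid in every finite-dimensional normed space (Theorem
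\ref{cycle}). It handles any number of real perturbations, acting at
unrelated frequencies and time scales.

\paragraph{Contents}
Section \ref{problem} defines the programs and their abstract semantics.
Section \ref{normed} proves the inequality in normed spaces, and can be
read on its own. Section \ref{iteration} derives the completeness
results. Section \ref{limits} shows on examples what cannot be improved,
and Section \ref{conclusion} discusses earlier work.

\section{Problematic}
\label{problem}

\subsection{A class of perturbed numerical schemes}

We study programs of the following shape, where the dots stand for
linear assignments with constant coefficients.

\begin{verbatim}
loop(real x[n]) {
  while (true) {
    e[*] = input(-1,1);
    ...  w[1] = perturb(y[1]);
    ...  w[k] = perturb(y[k]);
    ...  } }
\end{verbatim}

The instruction \texttt{perturb(y)} returns $\delta y$, for a real
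$\delta\in[-u,u]$ chosen anew at each call. By padding, we assume that
there are exactly $k\ge1$ inputs and $k$ perturbations. Three
constructions fit this shape.
\begin{itemize}
\item In the \emph{standard model} of arithmetic with $p$ bits
\cite{Higham}, an operation with exact result \texttt{z} returns
\texttt{z+perturb(z)}, with $u=2^{-p}$. There is no overflow or
underflow in this model.
\item The product of a variable by a fresh input in $[-u,u]$, used only
once, is a perturbation. This gives filters with independent
time-varying coefficients.
\item A non-deterministic test that assigns $s-uy$ or $s+uy$ to one
variable can be replaced by \texttt{s+perturb(y)}. This does not change
the convex hull of the reachable states.
\end{itemize}

Eliminating the temporary variables, iteration $t\ge0$ reads
\begin{equation}
\label{loop}
y_t=Cx_t+Dw_t+Fe_t,\qquad w_{t,i}=\delta_{t,i}\,y_{t,i},\qquad
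x_{t+1}=Ax_t+Bw_t+Ee_t ,
\end{equation}
where $D$ is strictly lower triangular. We write $b_j$ for the columns
of $B$ and $c_i$ for the rows of $C$. With zero inputs, one iteration
multiplies the state by
\[
\Phi(\delta)=A+B\Delta(I-D\Delta)^{-1}C,\qquad
\Delta=\operatorname{diag}(\delta).
\]

\begin{defi}
The loop is \emph{stable} if the spectral radius $\rho(A)$ is less than
$1$. It is \emph{bounded at radius $u$} if all executions starting in
$[-1,1]^n$ stay in one bounded set.

Let $\bar x_t$ be the execution with the same inputs and with
$\delta=0$, and let $d_t=x_t-\bar x_t$. Fix a linear form $o$ on $\R^n$,
the observed output. For executions starting at $x_0=\bar x_0=0$, put
\[
\Err_t(u)=\sup|o(d_t)|,\qquad \Err(u)=\sup_t\Err_t(u)\in[0,\infty].
\]
The first supremum is over all inputs and all perturbations of radius
$u$.
\end{defi}

The sequence $\Err_t(u)$ is non-decreasing, since an execution may begin
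with zero inputs. We will use the impulse responses
\[
h(t)=CA^{t-1}B,\qquad f(t)=CA^{t-1}E,\qquad g(t)=oA^{t-1}B\qquad(t\ge1),
\]
with $h(0)=D$, $f(0)=F$ and $g(0)=0$. Their $\ell_1$ norms form a
matrix, a column and a row:
\[
N_{ij}=\sum_{t\ge0}|h_{ij}(t)|,\qquad
\nu_i=\sum_l\sum_{t\ge0}|f_{il}(t)|,\qquad
\mu_j=\sum_{t\ge0}|g_j(t)| .
\]
We write $N^{[T]}$, $\nu^{[T]}$ and $\mu^{[T]}$ when the sums are
restricted to $t\le T$.

The pair $(\bar x_t,d_t)$ is itself the state of a loop of the form
(\ref{loop}), with $2n$ variables:
\[
\bar x_{t+1}=A\bar x_t+Ee_t,\qquad d_{t+1}=Ad_t+Bw_t,\qquad
y_t=C(\bar x_t+d_t)+Dw_t+Fe_t .
\]
We call it the \emph{doubled loop}. With output $o(d)$, it has the same
responses $h$, $f$ and $g$.

\subsection{Affine forms for these schemes}

A perturbed affine form \cite{CS93,GP08} is an expression
$\hat x=\alpha_0+\sum_i\alpha_i\varepsilon_i+\beta\varepsilon_U$, with
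$\beta\ge0$ and noise symbols ranging over $[-1,1]$. Its range is an
interval $\gamma(\hat x)$. The largest absolute value in this interval
is $\norm{\hat x}_1=|\alpha_0|+\sum_i|\alpha_i|+\beta$.

We use two operators of \cite{GP08}, applied variable by variable. The
shift $!$ renames $\varepsilon_U$ into a fresh symbol. The join $\nabla$
returns an upper bound of its arguments, whose range is the smallest
interval containing both ranges. Thus
\begin{equation}
\label{join}
\norm{!\hat x}_1=\norm{\hat x}_1,\qquad
\norm{\hat x\nabla\hat y}_1=\max(\norm{\hat x}_1,\norm{\hat y}_1).
\end{equation}

On shifted forms, linear assignments are exact, and an input is a fresh
symbol. The instruction \texttt{perturb} maps $\hat y$ to
$u\norm{\hat y}_1\varepsilon$, with $\varepsilon$ fresh. This is the
product of \cite{GP08} by a fresh input in $[-u,u]$, once its two new
symbols are merged. Let $\mathcal F$ be the resulting abstract semantics
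of the loop body. The $(0,q,\nabla)$-iteration scheme is
\[
X_{j+1}=X_j\,\nabla\,\mathcal F^q(!X_j),
\]
where $X_0$ describes the initial states. It bounds the iterations whose
index is a multiple of $q$. One more pass through the unfolded body
bounds the others.

Consider first the fully unfolded analysis, from shifted forms
$\hat x_0$. Let $a_i(t)$ be the coefficient of the symbol created by
perturbation $i$ at iteration $t$. Since fresh symbols are distinct,
\begin{equation}
\label{coef}
a_i(t)=u\Bigl(\norm{c_iA^t\hat x_0}_1+\sum_l\sum_{s\le t}|f_{il}(s)|
+\sum_j\sum_{s\le t}|h_{ij}(t-s)|\,a_j(s)\Bigr).
\end{equation}
For $\hat x_0=0$, the bound obtained on $|o(d_T)|$ is
\[
\Err^\sharp_T(u)=\sum_j\sum_{s<T}|g_j(T-s)|\,a_j(s).
\]

This bound has a simple meaning. The error $o(d_T)$ is a polynomial in
the inputs and the perturbations. Its monomials are
$e_{t_0,l}\,\delta_{t_1,i_1}\cdots\delta_{t_L,i_L}$, with $L\ge1$ and
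the factors in order of execution, and their coefficients are
\begin{equation}
\label{monomial}
g_{i_L}(T-t_L)\,h_{i_Li_{L-1}}(t_L-t_{L-1})\cdots
h_{i_2i_1}(t_2-t_1)\,f_{i_1l}(t_1-t_0).
\end{equation}
Expanding (\ref{coef}) shows that $\Err^\sharp_T(u)$ is the sum of the
absolute values of these coefficients, weighted by $u^L$. Hence
\begin{equation}
\label{seriesT}
\Err_T(u)\le\Err^\sharp_T(u)\le
\sum_{L\ge1}u^L\,\mu^{[T]}(N^{[T]})^{L-1}\nu^{[T]} .
\end{equation}
For a stable loop, monotone convergence gives
\begin{equation}
\label{series}
\Err^\sharp(u):=\sup_T\Err_T^\sharp(u)=\sum_{L\ge1}u^L\,\mu N^{L-1}\nu .
\end{equation}

The analysis therefore succeeds when $u\rho(N)<1$. For a converse, we
must turn a large $\rho(N)$ into harmful perturbations. Constant
perturbations are not enough.

\begin{exem}
Take $0<r<1$ and the simultaneous assignment
\[
x_1\leftarrow rx_1+(1-r)\,\delta_1x_2,\qquad
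x_2\leftarrow -rx_2+(1-r)\,\delta_2x_1 .
\]
This is a cycle through a low-pass and a high-pass filter, and
$\rho(N)=1$. For constant $\delta$, the eigenvalues are
$\pm\sqrt{r^2+(1-r)^2\delta_1\delta_2}$. They stay inside the unit
circle as long as $u<\sqrt{(1+r)/(1-r)}$, a bound that can be
exponential in the number of bits of $r$. Yet the analysis is right. The
choice $\delta_{t,1}=-\delta_{t,2}=(-1)^tu$ makes the execution from
$(1,1)$ grow at rate $r+(1-r)u$, which exceeds $1$ as soon as $u>1$.
\end{exem}

In general, each edge of a cycle has its own frequencies and its own
time scale, and the other edges of the program interfere with it.

\medskip
\noindent\textbf{Our goal is to show that every term of (\ref{series}),
and every cycle of $N$, is matched by actual executions, up to a
polynomial factor per edge.}

\section{Admissible perturbations of a contraction}
\label{normed}

In this section, operators act on a real normed space of dimension at
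most $n$. Nothing is assumed about the norm. In Section \ref{iteration},
its unit ball will be an exact invariant of the concrete program.

We bound the feedback around one perturbation in Section \ref{one}. We
deduce in Section \ref{amplif} that a perturbation available at $m$
successive iterations can imitate a single one that is about $m$ times
larger, up to a polynomial factor. Section \ref{chains} applies this
recursively, one time scale after another.

\subsection{The gain seen by one perturbation}
\label{one}

\begin{lemm}
\label{gain}
There is an absolute constant $C_0\ge1$ with the following property. Let
$M=bc$, for a vector $b$ and a linear form $c$, and suppose that
$\norm{A\pm M}<1$. Then
$H(z)=\sum_{t\ge1}(cA^{t-1}b)\,z^t$ satisfies $|H(z)|\le C_0n$ for
$|z|=1$.
\end{lemm}

\begin{proof}
By convexity, the norms $\norm{A+\delta M}$, for $|\delta|\le1$, are
bounded by a constant less than $1$.

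\medskip\noindent\emph{Step 1: there is no bounded self-sustained
signal.} Let $(w_t)_{t\in\Z}$ be real and bounded. Put
$x_t=\sum_{s\ge1}A^{s-1}b\,w_{t-s}$, and call $y_t=cx_t$ the response to
$w$. If $|w_t|\le|y_t|$ for all $t$, then $x_{t+1}=(A+\delta_tM)x_t$
with $|\delta_t|\le1$. This forces $\sup_t\norm{x_t}=0$, so $y=0$ and
$w=0$.

\medskip\noindent\emph{Step 2: for every real $\omega$ and every odd
$l\ge3$,}
\begin{equation}
\label{harmonic}
|H(e^{i\omega})|\le 8l\,\bigl(1+|H(e^{il\omega})|\bigr).
\end{equation}
Write $H(e^{-i\omega})=Ge^{i\psi}$ and
$H(e^{-il\omega})=\kappa e^{i\psi'}$ with $G,\kappa\ge0$, and suppose
that $G>8l(1+\kappa)$. For real $\alpha$, let
\[
W(\varphi)=\sin(\varphi-\psi)+\alpha\cos(l\varphi),\qquad
Y(\varphi)=G\sin\varphi+\alpha\kappa\cos(l\varphi+\psi').
\]
For any phase $\varphi_1$, the response to $W(\omega t+\varphi_1)$ is
$Y(\omega t+\varphi_1)$.

We choose $\alpha$ so that $W$ and $Y$ share a zero. For
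$|\varphi|\le\pi/(3l)$, put
$\alpha(\varphi)=-\sin(\varphi-\psi)/\cos(l\varphi)$, which lies in
$[-2,2]$. The function
$G\sin\varphi+\alpha(\varphi)\kappa\cos(l\varphi+\psi')$ changes sign on
this interval, because $G\sin(\pi/(3l))\ge2G/(3l)>2\kappa$. Let
$\varphi_0$ be one of its zeros and take $\alpha=\alpha(\varphi_0)$.
Then $W(\varphi_0)=Y(\varphi_0)=0$.

For $|\varphi|\le\pi/2$ we have $|\varphi+\varphi_0|/2\le\pi/3$, so
$|\sin\varphi-\sin\varphi_0|\ge|\varphi-\varphi_0|/\pi$. Therefore
\[
|Y(\varphi)|\ge(G/\pi-2\kappa l)\,|\varphi-\varphi_0|
\ge(2l+1)\,|\varphi-\varphi_0|\ge|W(\varphi)| .
\]
As $l$ is odd, both functions change sign under
$\varphi\mapsto\varphi+\pi$. So $|W|\le|Y|$ everywhere. Choosing
$\varphi_1$ with $W(\varphi_1)\ne0$ contradicts Step 1.

\medskip
It remains to find an odd $l=O(n)$, $l\ge3$, for which
$|H(e^{il\omega})|=O(1)$.

\medskip\noindent\emph{Step 3: $H$ is small on average near roots of
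unity.} For $|z|\le1$ and $\delta\in[-1,1]$,
\[
1-\delta H(z)=\frac{\det(I-z(A+\delta M))}{\det(I-zA)}\ne0 .
\]
Hence the function
\[
U(z)=\ln2+\frac1{2\pi}\int_0^{2\pi}\ln|1-H(z)\cos\varphi|\,d\varphi
\]
is harmonic on a neighborhood of the closed unit disc. If $H(z)\ne0$,
Jensen's formula gives $U(z)=\ln|H(z)\xi|$, where $\xi$ is a root of
largest modulus of $\xi^2-2\xi/H(z)+1$. The product and the sum of the
two roots show that $|\xi|\ge1$ and $|\xi|\ge1/|H(z)|$. If $H(z)=0$,
then $U(z)=\ln2$. In all cases $U\ge0$ and $U\ge\ln|H|$.

Let $q\ge1$ and $s\in[0,1]$. The function
\[
\chi(\delta_1,\dots,\delta_q)=
\det\bigl(I-s(A+\delta_qM)\cdots(A+\delta_1M)\bigr)
\]
is positive on $[-1,1]^q$. It is affine in each variable, since $M$ has
rank at most one. Its mean over the vertices of the cube is thus
$\chi(0)$, and so $\chi\le2^q\chi(0)$ on the cube. It follows that
\[
\prod_{\zeta^q=s}|1-\delta H(\zeta)|
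=\chi(\delta,\dots,\delta)/\chi(0)\le2^q ,
\]
with roots counted with multiplicity. The non-negative harmonic function
$U_q(z)=\frac1q\sum_{\zeta^q=z}U(\zeta)$ therefore satisfies
$U_q(s)\le\ln4$ for all $s\in[0,1]$. We claim that
\begin{equation}
\label{arc}
\int_{-a}^{a}U_q(e^{i\varphi})\,d\varphi\le18a\qquad\text{for all }a>0.
\end{equation}
For $a\le1$, the Poisson kernel at $s=1-a$ is at least $1/(2a)$ on this
arc, so the integral is at most $4\pi a\ln4$. For $a>1$, the mean value
property bounds it by $(2a+2\pi)\ln4$. Both bounds are below $18a$.

\medskip\noindent\emph{Step 4: counting harmonics.} Fix $\omega$. By
Dirichlet's theorem, $\omega=2\pi q'/q+\eta$, with $q'$ prime to $q$,
$1\le q\le200n$ and $|\eta|\le2\pi/(200nq)$. Replacing $\omega$ by
$-\omega$ if necessary, we assume $\eta\ge0$. Let $m$ be the largest
multiple of $q$ not exceeding $200n$, so that $m\ge100n$. Call
$l\in\{1,\dots,m\}$ \emph{large} if $|H(e^{il\omega})|>e^{100}$. We show
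that at most $0.4\,m$ indices are large.

If $\eta=0$, the points $e^{il\omega}$ run $m/q$ times over the $q$-th
roots of unity. Since $U_q(1)\le\ln4$, at most $m\ln4/100$ indices are
large.

If $\eta>0$, let $I_l$ be the arc of angles $[l\omega,l\omega+q\eta)$,
that is, $2\pi q'l/q+[l\eta,(l+q)\eta)$. For $l$ in one class modulo
$q$, the intervals $[l\eta,(l+q)\eta)$ are disjoint subsets of
$[0,2m\eta)$. As $2m\eta\le4\pi/q$, each point of the circle belongs to
at most two arcs. Moreover, by (\ref{arc}),
\[
\sum_{l=1}^m\int_{I_l}U\le
\sum_{j=0}^{q-1}\int_0^{2m\eta}U(e^{i(2\pi j/q+\varphi)})\,d\varphi
=\int_0^{2mq\eta}U_q(e^{i\varphi})\,d\varphi\le36\,mq\eta .
\]
So $U>100$ holds throughout $I_l$ for at most $0.36\,m$ indices. For
every other large $l$, the arc $I_l$ contains a solution of
$|H|=e^{100}$. Now $H$ is a quotient of polynomials of degree at most
$n$. Unless this equation holds on the whole circle, in which case no
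index is large, it has at most $2n$ solutions there. They account for at
most $4n\le0.04\,m$ more indices.

There are at least $m/2-1>0.4\,m$ odd integers in $[3,m]$, so one of
them is not large. By (\ref{harmonic}), the lemma holds with
$C_0=1600(1+e^{100})$.
\end{proof}

\subsection{Trading time for amplitude}
\label{amplif}

Fix an integer $T\ge2$, and put
\[
\theta=1-1/T,\qquad P=40\,C_0\,n^3\log_2T .
\]
Until Theorem \ref{cycle}, $A$ is a fixed operator with
$\norm A\le\theta$.

\begin{deflem}[admissible perturbations]
\label{admissible}
For an integer $\tau\ge1$, let $\M_\tau$ be the set of operators $M$
such that $\norm{A^\tau\pm M}\le\theta$. This set is convex and
symmetric, and its elements have norm at most $1$. If $M\in\M_\tau$,
$M'\in\M_{\tau'}$ and $s\ge0$, then
\[
A^sM\in\M_{\tau+s},\qquad MA^s\in\M_{\tau+s},\qquad
M'M\in\M_{\tau+\tau'} .
\]
\end{deflem}

\begin{proof}
Only the last assertion needs an argument. The operator
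$A^{\tau+\tau'}\pm M'M$ is the mean of $(A^{\tau'}+M')(A^\tau\pm M)$ and
$(A^{\tau'}-M')(A^\tau\mp M)$.
\end{proof}

The next two lemmas concern the first order terms of a product of $2m+1$
perturbed steps. Given an operator $M$, a vector $x$ and a linear form
$x^*$, these terms are
\[
z_t=x^*A^{2m-t}MA^tx,\qquad 0\le t\le2m .
\]

\begin{lemm}
\label{firstorder}
If $M\in\M_1$ has rank at most one and $\norm x=\norm{x^*}=1$, then
\[
\sum_{t=0}^{2m}|z_t|\le
40\,C_0\,n\log_2T\;\bigl(\theta^{2m+1}-x^*A^{2m+1}x\bigr)
+\frac{2m+1}{T^2}.
\]
\end{lemm}

\begin{proof}
Write $M=bc$ with $\norm b,\norm c\le1$. Then $z_t=v_ty_t$, where
$y_t=cA^tx$ and $v_t=x^*A^{2m-t}b$ lie in $[-1,1]$. The indices with
$|z_t|<T^{-2}$ contribute at most $(2m+1)/T^2$. For the others,
$|y_t/v_t|\in[T^{-2},T^2]$. Split them into at most $5\log_2T$ classes,
in each of which $\lambda\le|y_t/v_t|<2\lambda$ for some $\lambda>0$.

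Let $J$ be one class, and put $\sigma=\sum_{t\in J}|z_t|$. The
restrictions of $y$ and $v$ to $J$ satisfy
$\norm{y_J}_2^2\le2\lambda\sigma$ and $\norm{v_J}_2^2\le\sigma/\lambda$.
Take $\eta=1/(4C_0n)$, and set $\delta_t=\eta\operatorname{sign}z_t$ on
$J$ and $\delta_t=0$ elsewhere. Let $\mathcal H$ be the strictly lower
triangular matrix with entries $cA^{t-s-1}b$ for $0\le s<t\le2m$. It is
a Toeplitz matrix, so its Euclidean operator norm is at most $C_0n$ by
Lemma \ref{gain}. With $\Delta=\operatorname{diag}(\delta)$, we get
\begin{align*}
\theta^{2m+1}
&\ge x^*(A+\delta_{2m}M)\cdots(A+\delta_0M)x\\
&=x^*A^{2m+1}x+\eta\sigma
  +\sum_{j\ge1}v^{\mathsf T}\Delta(\mathcal H\Delta)^jy\\
&\ge x^*A^{2m+1}x+\eta\sigma-\frac\eta3\,\norm{v_J}_2\norm{y_J}_2
\ \ge\ x^*A^{2m+1}x+\frac{\eta\sigma}2 .
\end{align*}
Thus $\sigma\le8C_0n\,(\theta^{2m+1}-x^*A^{2m+1}x)$. Summing over the
classes proves the lemma.
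\end{proof}

The following is a Nikolskii-type inequality. Averaging over translates
is a known way to prove such inequalities, see \cite{BE06}.

\begin{lemm}
\label{middle}
For all $M$, $x$ and $x^*$, we have
$(m+1)|z_m|\le n^2\sum_{t=0}^{2m}|z_t|$.
\end{lemm}

\begin{proof}
The sequences $\bigl(\tr(YA^{m-i}MA^i)\bigr)_{0\le i\le m}$, where $Y$
ranges over all operators, form a space $Z$ of dimension at most $n^2$.
Give $Z$ the $\ell_1$ norm. By Auerbach's lemma, it has a basis of unit
vectors $\zeta_a$ whose coordinate forms have norm $1$. Since
$\sum_j\sum_a|\zeta_a(j)|\le n^2$, some index $j\in\{0,\dots,m\}$
satisfies $\sum_a|\zeta_a(j)|\le n^2/(m+1)$. For this index,
\[
(m+1)\,|\zeta(j)|\le n^2\norm\zeta_1\qquad\text{for all }\zeta\in Z .
\]
The choice $Y=(A^{m-j}x)(x^*A^j)$ gives the sequence
$\zeta(i)=z_{m-j+i}$, for which $\zeta(j)=z_m$.
\end{proof}

\begin{prop}[amplification]
\label{amplify}
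If $M\in\M_\tau$ has rank at most one and $0\le m\le T$, then
\[
\frac{m+1}{P}\,A^{m\tau}MA^{m\tau}\in\M_{(2m+1)\tau}.
\]
\end{prop}

\begin{proof}
Replacing $A$ by $A^\tau$, we may assume $\tau=1$. The case $m=0$
follows from convexity. For $m\ge1$ and unit $x$, $x^*$, Lemmas
\ref{firstorder} and \ref{middle} give
\[
x^*A^{2m+1}x+\frac{m+1}P\,|x^*A^mMA^mx|
\le\theta^{2m+1}+\frac{n^2}{P}\cdot\frac{2m+1}{T^2}
\le\theta^3+\frac3{4T}\le\theta .
\]
The last step uses $\theta-\theta^3=\theta(1+\theta)/T$ and
$\theta\ge1/2$. Take the supremum over $x$ and $x^*$.
\end{proof}

The amplified operator is again admissible and of rank at most one. So
Lemma \ref{gain} applies to it with the \emph{same} constant, however
many perturbations were used to build it. This is what keeps the losses
at different time scales from compounding.

\subsection{Chains and cycles}
\label{chains}

\begin{lemm}
\label{chain}
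Let $M_1,\dots,M_L\in\M_1$ have rank at most one. Let $R$ and
$t_1,\dots,t_{L-1}$ be positive integers with $t_j\le R\le T$. Put
\[
W=M_LA^{t_{L-1}-1}M_{L-1}\cdots A^{t_1-1}M_1,\qquad
\sigma=\sum_{j<L}t_j,\qquad s=\Bigl\lfloor\frac{R-1}2\Bigr\rfloor .
\]
Then
\[
\frac{R\,e^{\sigma/R}\,t_1\cdots t_{L-1}}{(22P)^{2L-1}}\;A^sWA^s
\ \in\ \M_{\sigma+1+2s}.
\]
\end{lemm}

\begin{proof}
We argue by induction on $L$. For $L=1$, apply Proposition \ref{amplify}
with $m=s$, and note that $s+1\ge R/2$.

For $L\ge2$, cut the chain at a largest delay $t$, so that
$W=W''A^{t-1}W'$. Apply the induction hypothesis to $W'$ and $W''$, with
$t$ in the role of $R$. The corresponding padding is
$s_0=\lfloor(t-1)/2\rfloor$. Multiply the two resulting operators,
inserting $A^{t-1-2s_0}$ between them. By Definition and Lemma
\ref{admissible}, we obtain $\lambda_0A^{s_0}WA^{s_0}\in\M_\tau$, where
\[
\lambda_0=\frac{t\,e^{\sigma/t-1}\,t_1\cdots t_{L-1}}{(22P)^{2L-2}},
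\qquad \tau=\sigma+1+2s_0\le2\sigma .
\]
Amplify this operator with $m=\lfloor(s-s_0)/\tau\rfloor$, and multiply
it on both sides by $A^{s-s_0-m\tau}$. This gives
\[
\frac{m+1}P\,\lambda_0\,A^sWA^s\in\M_{\sigma+1+2s}.
\]
Since $8e<22$, it remains to check that
\[
(m+1)\,e^{\sigma/t-\sigma/R}\ge\frac R{8t}.
\]
If $R\le2t$, this holds because the left side is at least $1$. If
$R>2t$, then
\[
m+1\ge\frac{s-s_0+1}\tau\ge\frac{(R-t)/2}{2\sigma}\ge\frac R{8\sigma},
\qquad
e^{\sigma/t-\sigma/R}\ge e^{\sigma/(2t)}\ge\frac\sigma t ,
\]
and the product of these two bounds is $R/(8t)$.
\end{proof}

\begin{theo}[cycle inequality]
\label{cycle}
Let $T\ge2$ and $\theta=1-1/T$. Let $A,M_1,\dots,M_L$ be operators on a
real normed space of dimension at most $n$. Suppose that each $M_j$ has
rank at most one and that $\norm{A\pm M_j}\le1/\theta$. Then, for all
integers $1\le t_j\le T$,
\[
t_1\cdots t_L\;
\bigl|\tr\bigl(A^{t_L-1}M_L\cdots A^{t_1-1}M_1\bigr)\bigr|\le Q(n,T)^L,
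\]
where $Q(n,T)=16\,(22P)^2=O(n^6\log^2T)$.
\end{theo}

\begin{proof}
Multiply $A$ and all the $M_j$ by $\theta^2$. Then $\norm A\le\theta$
and $M_j\in\M_1$. The trace is multiplied by
$\theta^{2\sum t_j}\ge16^{-L}$, because $\theta^T\ge1/4$.

Permute the factors cyclically so that $t_L$ is a largest delay, and
apply Lemma \ref{chain} with $R=t_L$. Multiplying on the left by
$A^{t_L-1-2s}$, we see that
\[
\frac{t_1\cdots t_L}{(22P)^{2L}}\;A^{t_L-1-s}WA^s
\]
is admissible, so it has norm at most $1$. It has rank at most one, so
its trace is at most $1$ in absolute value.
\end{proof}

\section{Iteration schemes and completeness properties}
\label{iteration}

We first check that the iteration scheme achieves the bounds of the
unfolded analysis. We then use Theorem \ref{cycle} to compare these
bounds with the concrete semantics.

\subsection{Convergence of the abstract iteration}

\begin{prop}
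\label{converge}
Suppose that the loop is stable and that $u\rho(N)<1$. For all large
enough $q$, the ranges computed by the $(0,q,\nabla)$-iteration scheme
converge to finite intervals.

Moreover, run the scheme from $0$ on the doubled loop, with one more
state variable that receives $o(d)$ at the end of the body. The bound
found for this variable is at most $\Err^\sharp(u)+\epsilon_q$, where
$\epsilon_q\to0$ as $q\to\infty$.
\end{prop}

\begin{proof}
Put $a^*=u(I-uN)^{-1}\nu$. Let $a'$ solve
\[
a'_i(t)=u\Bigl(\norm{c_iA^t}_1
+\sum_j\sum_{s\le t}|h_{ij}(t-s)|\,a'_j(s)\Bigr).
\]
The first term is summable in $t$, and $(I-uN)^{-1}$ has non-negative
entries. So the partial sums of $a'$ are bounded. Suppose that all the
forms entering $\mathcal F^q$ have norm at most $\beta$. By induction in
(\ref{coef}), we have $a(t)\le a^*+\beta a'(t)$.

The form of state variable $v$ after $q$ iterations therefore has norm
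at most $\kappa_v+\eta_q\beta$. Here, writing $(\cdot)_v$ for row $v$,
\begin{align*}
\kappa_v&=\sum_{t\ge0}\Bigl(\norm{(A^tE)_v}_1
          +\sum_j|(A^tb_j)_v|\,a_j^*\Bigr),\\
\eta_q&=\max_v\Bigl(\norm{(A^q)_v}_1
          +\sum_j\sum_{s<q}|(A^{q-1-s}b_j)_v|\,a'_j(s)\Bigr).
\end{align*}
A convolution of summable sequences tends to zero, so $\eta_q\to0$.

Take $q$ with $\eta_q\le1/2$, and let $\beta_0$ bound the norms in
$X_0$. By (\ref{join}), the norms in all the $X_j$ are at most
$\beta^*=\max(\beta_0,2\max_v\kappa_v)$. The ranges increase and are
bounded, so they converge. A variable $v$ that starts at $0$ keeps a
norm of at most $\kappa_v+\eta_q\beta^*$. For the variable holding
$o(d)$, we have $\kappa_v=\mu a^*=\Err^\sharp(u)$.
\end{proof}

\subsection{From loops to cycles}

For $T\ge2$, we keep $\theta=1-1/T$ and put
$Q'(n,T)=(2+\ln T)\,Q(n,T)$.

\begin{lemm}
\label{walk}
Consider a loop with $n$ state variables. Let $X\subseteq\R^n$ be a
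subspace and $V$ a seminorm on $X$. Suppose that, for all $\delta$ of
radius $u$, $\Phi(\delta)$ maps $X$ into $X$ and
$V(\Phi(\delta)x)\le V(x)/\theta$ on $X$. Let $i_1,\dots,i_L$ be indices
of perturbations, not necessarily distinct, and put $i_{L+1}=i_1$.
Assume one of the following:
\begin{itemize}
\item[(a)] $X=\R^n$ and $V$ is a norm;
\item[(b)] $i_1$ is the first perturbation of the body, and $c_{i_1}$
vanishes on the kernel of $V$ but not on $X$.
\end{itemize}
Then
\[
u^L\prod_{a=1}^LN^{[T]}_{i_{a+1}i_a}\le Q'(n,T)^L .
\]
\end{lemm}

\begin{proof}
We may assume that the left side is not zero. Since
$\sum_{t=0}^T1/\max(1,t)\le2+\ln T$, each edge has a delay
$t_a\in\{0,\dots,T\}$ such that
\begin{equation}
\label{delay}
\max(1,t_a)\,|h_{i_{a+1}i_a}(t_a)|\ge
\frac{N^{[T]}_{i_{a+1}i_a}}{2+\ln T}.
\end{equation}
The index increases along an edge of delay $0$, so some delays are
positive. Cut the closed walk at the edges of positive delay. Each piece
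is an increasing sequence $j_1<\dots<j_r$, to which we attach the rank
one matrix
\[
M=u^r\,b_{j_r}D_{j_rj_{r-1}}\cdots D_{j_2j_1}c_{j_1}.
\]
This is $u^r$ times the coefficient of $\delta_{j_1}\cdots\delta_{j_r}$
in $\Phi(\delta)$, which is affine in each variable. Set the other
variables to zero, and average $\Phi(\delta)$ over the choices
$\delta_{j_1},\dots,\delta_{j_r}=\pm u$ whose product has a given sign.
The result is $A\pm M$. Hence $A$ and $M$ preserve $X$ and $\ker V$. On
the normed space $X/\ker V$, the operators induced by $A\pm M$ have norm
at most $1/\theta$.

Let $M_1,\dots,M_J$ be the matrices of the successive pieces, and
$s_1,\dots,s_J$ the positive delays that follow them. The product
$W=A^{s_J-1}M_J\cdots A^{s_1-1}M_1$ satisfies
\[
\tr W=u^L\prod_ah_{i_{a+1}i_a}(t_a).
\]
We claim that the operator induced by $W$ on $X/\ker V$ has the same
trace. In case (a) there is nothing to prove. In case (b), the edge
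entering $i_1$ has positive delay, so we can start the first piece at
$i_1$. Then $W=\xi c_{i_1}$ for some vector $\xi$. As $WX\subseteq X$
and $c_{i_1}$ is not zero on $X$, we have $\xi\in X$. Both traces are
then equal to $c_{i_1}\xi$.

Theorem \ref{cycle} now gives
$s_1\cdots s_J\,|\tr W|\le Q(n,T)^J\le Q(n,T)^L$. We conclude by
(\ref{delay}).
\end{proof}

We can now define the loss factor, and the mean of the true errors over
a geometric number of iterations with expectation $T$:
\[
\Lambda(T)=2k\,Q'(2n,T)=O(k\,n^6\log^3T),\qquad
\overline{\Err}_T(u)=\frac1T\sum_{t\ge1}\theta^{t-1}\,\Err_t(u).
\]

\begin{lemm}
\label{term}
For every loop, stable or not, and all $T\ge2$, $u>0$ and $L\ge1$,
\[
u^L\,\mu^{[T]}(N^{[T]})^{L-1}\nu^{[T]}\le
\bigl(\Lambda(T)/2\bigr)^{L+1}\;\overline{\Err}_T(u).
\]
\end{lemm}

\begin{proof}
Put $R=\overline{\Err}_T(u)$. If $R=\infty$ there is nothing to prove.
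If $R=0$, every polynomial $o(d_t)$ vanishes. So do all the coefficients
(\ref{monomial}), and the left side is zero. Assume $0<R<\infty$. We
will feed the error back to an input, which turns each path from input
to output into a cycle.

Write the doubled loop as
$\xi_{t+1}=\tilde\Phi(\delta_t)\xi_t+\tilde\Gamma(\delta_t)e_t$, with
output $\tilde o(\xi)=o(d)$. Let $\mathcal K$ be the convex hull of the
states reached from $0$ by the damped recurrence
\[
\xi_{t+1}=\theta\bigl(\tilde\Phi(\delta_t)\xi_t
+\tilde\Gamma(\delta_t)e_t\bigr).
\]
This set is symmetric. A damped state $\xi_t$ is the undamped state
reached with inputs $\theta^{t-s}e_s$. In particular, $\tilde o$ is not
zero on $\mathcal K$, because $R>0$.

We have $\theta^{t-s}=\sum_{j\ge t-s}(1-\theta)\theta^j$. By linearity
in the inputs, $\xi_t=\sum_{j\ge1}(1-\theta)\theta^j\xi^{(j)}$, where
$\xi^{(j)}$ is the undamped state obtained by keeping only the inputs
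$e_s$ with $s\ge t-j$. Since $|\tilde o(\xi^{(j)})|\le\Err_j(u)$, we get
$|\tilde o|\le R$ on $\mathcal K$.

Fix an input index $l$. Build a new loop from the doubled loop, by
setting the other inputs to zero and replacing input $l$ with
\[
\texttt{perturb}\bigl(\tilde o(\xi)/(uR)\bigr).
\]
This perturbation comes first in the body, and we give it index $0$. For
$\xi\in\mathcal K$ its value lies in $[-1,1]$, so it is a legal input.
The matrices $\Psi(\delta)$ of the new loop therefore satisfy
$\theta\Psi(\delta)\mathcal K\subseteq\mathcal K$. Let $X$ be the span
of $\mathcal K$ and $V$ the gauge of $\mathcal K$. As
$|\tilde o|\le RV$, we are in case (b) of Lemma \ref{walk}.

In the new loop, the response from $0$ to $i$ is $f_{il}$, and the
response from $j$ to $0$ is $g_j/(uR)$. The other responses are
unchanged. For the closed walk $0,i_1,\dots,i_L$, Lemma \ref{walk} gives
\[
u^L\,\mu^{[T]}_{i_L}\,N^{[T]}_{i_Li_{L-1}}\cdots N^{[T]}_{i_2i_1}
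\sum_{t\le T}|f_{i_1l}(t)|\le Q'(2n,T)^{L+1}R .
\]
Sum over the $k^{L+1}$ choices of $l,i_1,\dots,i_L$.
\end{proof}

\begin{theo}[finitely many iterations]
\label{finite}
For every loop of the form (\ref{loop}), stable or not, every output
$o$, every $T\ge2$ and every $u>0$,
\[
\Err^\sharp_T\Bigl(\frac{u}{2\Lambda(T)^2}\Bigr)\le\overline{\Err}_T(u).
\]
\end{theo}

\begin{proof}
Write $\Lambda=\Lambda(T)\ge1$. By (\ref{seriesT}) and Lemma \ref{term},
the left side is at most $\overline{\Err}_T(u)$ times
$\sum_{L\ge1}\Lambda^{L+1}/(2\Lambda^2)^L\le\sum_{L\ge1}2^{-L}=1$.
\end{proof}

This is informative when the true error does not explode on the time
scale $T$. For instance, if $\Err_{jT}(u)\le2^j\epsilon$ for all
$j\ge1$, then
$\overline{\Err}_T(u)\le\sum_{j\ge1}e^{1-j}2^j\epsilon<8\epsilon$. The
loop may have eigenvalues on the unit circle, as oscillators and
conservative simulation schemes do.

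\subsection{Completeness for stable loops}

For a stable loop, put $\sigma=(1-\rho(A))/2$ and
$T_A=\lceil(n/\sigma)\ln(2/\sigma)\rceil\ge3$.

\begin{lemm}
\label{horizon}
For $T=T_A$, we have $N\le2N^{[T]}$, $\nu\le2\nu^{[T]}$ and
$\mu\le2\mu^{[T]}$, entry by entry.
\end{lemm}

\begin{proof}
Let $\zeta(t)=cA^tb$, for any $b$ and $c$. It suffices to show that
$\sum_{t\ge T}|\zeta(t)|\le\frac12\norm\zeta_1$. Let
$\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and
$\rho=\rho(A)$. Newton interpolation and the Cayley--Hamilton theorem
give
\[
A^t=\sum_{j<n}p_{t,j}\prod_{i\le j}(A-\lambda_iI).
\]
The divided difference $p_{t,j}$ is the sum of the $\binom tj$ monomials
of degree $t-j$ in $\lambda_1,\dots,\lambda_{j+1}$, and is zero if
$j>t$. The coefficients of $\prod_{i\le j}(z-\lambda_i)$ have $\ell_1$
norm at most $2^j$. Hence
\[
|\zeta(t)|\le\norm\zeta_1\sum_{j\le\min(t,n-1)}\binom tj2^j\rho^{t-j}
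\le\norm\zeta_1\,(2/\sigma)^{n-1}(\rho+\sigma)^t .
\]
Since $\rho+\sigma=1-\sigma$, the sum over $t\ge T$ is at most
$\frac12(2/\sigma)^ne^{-\sigma T}\norm\zeta_1\le\frac12\norm\zeta_1$.
\end{proof}

\begin{theo}[completeness]
\label{main}
Consider a stable loop of the form (\ref{loop}), and let
\[
\Lambda=\Lambda(T_A)=O\Bigl(k\,n^6\log^3\frac{2n}{1-\rho(A)}\Bigr),
\]
where the implied constant is absolute. Let $u>0$.
\begin{enumerate}
\item If the loop is bounded at radius $u$, then $u\rho(N)\le\Lambda$.
Consequently, at every radius below $u/\Lambda$, the
$(0,q,\nabla)$-iteration scheme converges to finite ranges for all large
enough $q$.
\item For every output $o$,
\[
\Err(u)\le\Err^\sharp(u)\le\Err(2\Lambda^2u).
\]
\end{enumerate}
\end{theo}

\begin{proof}
Take $T=T_A$. If the loop is bounded at radius $u$, the finite products
of the matrices $\Phi(\delta)$ form a bounded set. As in \cite{RS60},
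let $V(x)$ be the supremum of $\norm{\Pi x}_\infty$ over these products
$\Pi$, including the identity. This is a norm that no $\Phi(\delta)$
increases. Summing Lemma \ref{walk}(a) over all closed walks of length
$L$, and using Lemma \ref{horizon}, we get
\[
u^L\tr(N^L)\le\bigl(2k\,Q'(n,T)\bigr)^L\le\Lambda^L .
\]
Since $\rho(N)=\limsup_L(\tr N^L)^{1/L}$, this gives
$u\rho(N)\le\Lambda$. Proposition \ref{converge} then proves the first
assertion.

The left inequality of the second assertion follows from
(\ref{seriesT}). For the right one, note that
$\overline{\Err}_T(u')\le\Err(u')$ for every radius $u'$. By Lemmas
\ref{term} and \ref{horizon},
\[
u'^L\,\mu N^{L-1}\nu\le\Lambda^{L+1}\,\Err(u').
\]
For $u'=2\Lambda^2u$, the term of index $L$ in (\ref{series}) is thus at
most $2^{-L}\Err(u')$. Sum over $L\ge1$.
\end{proof}

\subsection{Floating-point filters}

A \emph{floating-point loop} is a loop whose body consists of inputs,
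copies, additions, subtractions and products by rational constants.
Every arithmetic operation follows the standard model. Its size $S$ is
the bit length of the program, with all variables and constants written
out. The constants stay fixed when the precision varies. This includes
direct forms, cascades, lattices, state-space forms, and feedback
networks of these.

\begin{coro}
\label{bits}
There is an absolute constant $C_1$ such that the following holds for
every stable floating-point loop of size $S\ge2$, every precision $p$,
and every $p'\ge p+C_1\log_2S$.
\begin{enumerate}
\item For every output, $\Err^\sharp(2^{-p'})\le\Err(2^{-p})$.
\item If the loop is bounded with $p$ bits, then with $p'$ bits the
$(0,q,\nabla)$-iteration scheme converges to finite ranges for all large
enough $q$. The error bound that it computes is at most
$\Err(2^{-p})+\epsilon_q$, where $\epsilon_q\to0$.
\end{enumerate}
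\end{coro}

\begin{proof}
We have $n,k\le S$. Each entry of $A$ is a sum, over paths in the body,
of products of distinct occurrences of constants. So the entries have a
common denominator and numerators of $O(S)$ bits. The positive number
$1-\rho(A)^2$ is an eigenvalue of $I-A\otimes A$. It is therefore a
non-zero root of an integer polynomial whose coefficients have
$S^{O(1)}$ bits, and Cauchy's bound gives $1-\rho(A)\ge2^{-S^{O(1)}}$.
Hence $\Lambda\le S^{O(1)}$. Apply Theorem \ref{main} and Proposition
\ref{converge}, noting that $\Err^\sharp$ is non-decreasing in the
radius.
\end{proof}

An analysis that is sound for the standard model can only prove
boundedness when it holds, and can only return error bounds above
$\Err$. So the bounds of these two kinds that it obtains with $p$ bits
are also obtained by affine forms with $p+O(\log S)$ bits, up to
$\epsilon_q$.

\section{Limits of the result}
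\label{limits}

\subsection{Logarithmically many bits can be lost}

\begin{prop}
\label{lower}
Let $n\ge4$ be a power of two, and $p=3+2\log_2n$. There is a stable
floating-point loop of size $O(n\log n)$ that is bounded with $p$ bits,
but for which every $(0,q,\nabla)$-iteration scheme has unbounded ranges
with $p'$ bits, whenever $p'\le p+\log_2n-5$.
\end{prop}

\begin{proof}
Put $u=2^{-p}=1/(8n^2)$, $K=1/(4u)$ and $r=1-1/n^2$. Consider the
following body, in which \texttt{r/2} is a constant.
\begin{verbatim}
  e = input(-1,1);
  d = x[2]-x[1];  s = x[2]+x[1];
  v = K*d - K*d;
  z = (r/2)*(s+v) + e;
  x[1] = x[2]; ... x[n-1] = x[n]; x[n] = z;
\end{verbatim}
The loop is stable, since $v=0$ in real arithmetic and $r<1$. With $p$
bits,
\[
|v|\le2Ku(1+u)^2|x_2-x_1|\le(1+u)|x_2-x_1|,\qquad
|s|\le(1+u)|x_2+x_1| .
\]
As $|x_2+x_1|+|x_2-x_1|=2\max(|x_1|,|x_2|)$, we get
$|z|\le r(1+u)^4\norm x_\infty+1+u$. Since
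$r(1+u)^4\le\exp(4u-1/n^2)<1$, the loop is bounded.

Let $i$ be the perturbation of the first product \texttt{K*d}. Then
\[
\sum_th_{ii}(t)\zeta^t=
K\,\frac{r(\zeta^{n-1}-\zeta^n)/2}{1-r(\zeta^{n-1}+\zeta^n)/2}.
\]
Take $\zeta$ on the unit circle, with argument $2a$, where
$a=2\pi/(2n-1)\le4/n$. The modulus of this function is then
$Kr\sin a/(1-r\cos a)$. We have $\sin a\ge2/n$ and $1-r\cos a\le9/n^2$,
so $N_{ii}\ge Kn/6=n/(24u)$. For $u'=2^{-p'}\ge32u/n$, this gives
$u'N_{ii}>1$.

The response from the input to $y_i$ is not zero. So, in the unfolded
analysis at radius $u'$, the number $\ell=\liminf_ta_i(t)$ is positive.
Fatou's lemma in (\ref{coef}) gives $\ell\ge u'N_{ii}\,\ell$, hence
$\ell=\infty$. The unfolded forms of the state variables are thus
unbounded along the multiples of any $q$.

Finally, (\ref{coef}) shows that $\mathcal F^q$ is monotone for the
inclusion of joint concretizations, and neither $\nabla$ nor $!$ shrinks
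them. By induction, the concretization of $X_j$ contains that of the
unfolded analysis after $jq$ iterations.
\end{proof}

\subsection{The perturbations must be independent}

\begin{exem}
Let $0<r<1$, and use the \emph{same} $\delta\in[-u,u]$ in the
simultaneous assignment
\[
x_1\leftarrow r(x_1-\delta x_2)+e_1,\qquad
x_2\leftarrow r(x_2+\delta x_1)+e_2 .
\]
The linear part is a rotation scaled by $r\sqrt{1+\delta^2}$, so the
loop is bounded for $u<\sqrt{1-r^2}/r$. An analysis that abstracts the
two products by separate fresh symbols is also sound for the loop with
two independent perturbations. That loop can apply a matrix with
eigenvalue $r(1+u)$, so it is unbounded for $u>(1-r)/r$. The ratio of
the two thresholds is $\sqrt{(1+r)/(1-r)}$, which can be exponential in
the size of the program. Theorem \ref{main} therefore does not extend to
arbitrary tests that modify several variables at once.
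\end{exem}

\section{Conclusion, Related and Future Work}
\label{conclusion}

For stable linear loops with independent relative errors, forgetting
that each error is proportional to the current value costs a polynomial
factor in the radius. This holds both for the existence of an invariant
and for the error bound. The domain and the iteration scheme are those
of \cite{GP08}; see \cite{GP09} for their later development.

Sound analyses of floating-point filters are due to Feret \cite{Feret}
and to Monniaux \cite{Monniaux}. The latter uses the $\ell_1$ norms of
impulse responses, as in (\ref{series}). The condition $u\rho(N)<1$ is
classical in robust control. Khammash and Pearson \cite{KP91} showed
that it is necessary when the perturbations are arbitrary causal
operators of bounded $\ell_\infty$ gain. Such an operator can remember a
large value and reuse it later, which a rounding error cannot do. The
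work in this article lies in obtaining a converse without that memory.

For one memoryless perturbation and the $\ell_2$ norm, Megretski
\cite{Meg99} asked how conservative the corresponding criterion is. A
matrix version of his question, with a constant factor, has a negative
answer \cite{Meg01}; see also \cite{Rump01}. Lemma \ref{gain} belongs to
this circle of questions and serves here as a base case. The passage to
many real perturbations and to error bounds rests on Proposition
\ref{amplify} and Lemmas \ref{chain} and \ref{term}. For a matrix
without dynamics, Rump \cite{Rump99} compared $\rho(|M|)$ with the
effect of real diagonal perturbations by examining cycles, and we follow
him in reducing to cycles. Treil \cite{Treil} showed that no constant
factor relates the complex structured singular value to its usual upper
bound. Finally, by (\ref{monomial}), our results bound the $\ell_1$ norm
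of the coefficients of a polynomial, degree by degree, in terms of
values of the errors. In this they resemble the Fourier growth bounds
for branching programs \cite{RSV13}.

Several questions remain. The constant $C_0$ is far too large for
Corollary \ref{bits} to be informative at usual machine precisions, and
the exponent of $n$ is probably not optimal. We do not know whether the
logarithmic dependence on $1-\rho(A)$ can be removed. Our results
concern precision and not running time: the unfolding $q$ may be
exponential in $S$. Last, the standard model allows executions that
hardware does not produce, for instance errors on exact subtractions. We
make no claim of completeness with respect to a bit-exact semantics.

\end{document}
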